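\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_+}
\newcommand{\SA}{\mathcal{F}^{(SA)}}
\newcommand{\FF}{\mathcal{F}^{(FF)}}
\newcommand{\va}{{\bm a}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vz}{{\bm z}}
\newcommand{\mW}{{\bm W}}
\newcommand{\mX}{{\bm X}}
\newcommand{\mZ}{{\bm Z}}

\title{Where Between Softmax and Hardmax Does Self-Attention\\ Stop Being a Contextual Mapping?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kajitsuka and Sato showed that a single softmax head can distinguish all contexts in a finite dataset, and that a hardmax layer cannot.
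We determine how far their positive result extends along the $\alpha$-entmax family, which joins softmax ($\alpha=1$) to hardmax ($\alpha\to\infty$).
One rank-one head suffices at every finite $\alpha$ except $\alpha=2,\frac32,\frac43,\dots$.
At each of these values, a single layer needs asymptotically $n(N-1)$ heads for $N$ sequences of length $n$, and this many are enough.
Depth divides the exceptional values once more.
At $\alpha=\frac32,\frac43,\dots$, two single-head layers suffice.
At $\alpha=2$, which is sparsemax, a Transformer whose size does not grow with the dataset needs $\Theta(n)$ layers, whatever its width, number of heads and ReLU hidden dimension, and with arbitrary real weights.
\end{abstract}

\section{Introduction}
A Transformer can label a token according to the surrounding sequence only if its attention layers represent the same token differently in different sequences.
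\citet{yun} called a map with this property a contextual mapping, and it has since been the main step in many proofs of memorization and universal approximation.
Early constructions used softmax as a substitute for hardmax, and in this way \citet{kim} obtained a contextual mapping with $2n$ layers for sequences of length $n$.
\citet{ks} then proved that one softmax layer with one rank-one head is enough, while one hardmax layer is not.

Softmax and hardmax are the two ends of the $\alpha$-entmax family \citep{peters}.
Its members with $\alpha>1$ can assign exactly zero weight to a token, and the best known are sparsemax ($\alpha=2$; \citealp{martins}) and $1.5$-entmax.
One might expect the one-layer theorem to fail as soon as zero weights appear, or else to survive until the hardmax limit.
In this work, we show that neither happens.
The answer depends on whether the exponent $\gamma=1/(\alpha-1)$ is an integer, and the required depth is not monotone in $\alpha$.
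For long sequences it is $1$ at $\alpha=1.99$ and at $\alpha=2.01$, it is $2$ at $\alpha=1.5$, and it is linear in $n$ at $\alpha=2$.

We prove the following.
\begin{enumerate}
\item If $\gamma$ is an integer, one attention layer needs $(1-o(1))\,n(N-1)$ heads as $n\to\infty$, and $n(N-1)$ heads suffice. If $\gamma$ is not an integer, one rank-one head suffices.
\item For sparsemax, no architecture with fewer than $\lfloor n/6\rfloor$ layers is a contextual mapping for all datasets. Below this depth the number of parameters must be nearly linear in $N$ for fixed $n$. On the other hand, $\lceil n/2\rceil$ layers of fixed size suffice.
\item For every integer $\gamma\ge2$, two single-head attention layers suffice, without feed-forward layers.
\end{enumerate}

\subsection{Related Works}
\textbf{Contextual mappings.}
The softmax theorem of \citet{ks} has been extended to weight matrices of any rank \citep{hu} and to masked attention \citep{jiao}.
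\citet{madden} used analyticity to prove injectivity of softmax attention on finite vocabularies, and \citet{furuya} showed that the responses of all softmax heads determine a measure.
Contexts can also be separated by letting the network grow with the data, through its feed-forward layers \citep{ks2} or its depth \citep{alcalde}.
We know of no earlier work that determines the number of heads or layers needed for any $1<\alpha<\infty$.

\textbf{Sparse attention.}
\citet{correia} used entmax in Transformers with a trainable $\alpha$, and \citet{santos} related it to regression with compactly supported kernels.

\textbf{Injective functions of multisets.}
The closest idea to ours is due to \citet{amir}.
They showed that sums of analytic non-polynomial features separate multisets, while sums of piecewise linear features miss changes that stay inside a linear region and preserve the mean.
Our lower bounds likewise hide a change inside a small cluster, using solutions of the Prouhet--Tarry--Escott equations \citep{borwein}.
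The additional difficulty is that the entmax threshold moves with the input, and that a deep network can aim each threshold using what earlier layers have found.

\section{Preliminaries}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max(x,0)$.
The sequence length is $n\ge2$, the number of sequences is $N\ge2$, and the token dimension is $d\ge1$.
The \emph{context} $[\mX]$ of $\mX\in\R^{d\times n}$ is the multiset of its columns.
For $\va\in\R^n$, $[\va]$ is the multiset of its entries and $p_r(\va)=\sum_ja_j^r$.

For $\alpha>1$, let $\gamma=1/(\alpha-1)$ and $\psi(x)=(x)_+^\gamma$. For $\alpha=1$, let $\psi(x)=e^x$. The $\alpha$-entmax of $\vz\in\R^n$ is
\begin{equation}
\sigma_\alpha[\vz]_j=\psi(z_j+c),\qquad\text{where $c$ is the unique number with }\sum_j\psi(z_j+c)=1.
\end{equation}
For $\alpha>1$ the usual definition first multiplies $\vz$ by $\alpha-1$; we absorb this factor into the query matrix.
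The \emph{support} is the set of indices with positive weight.
On matrices, $\sigma_\alpha$ acts column by column.

\subsection{Transformer block}
We use the blocks of \citet{ks} with $\sigma_\alpha$ in place of softmax. For $\mZ\in\R^{w\times n}$,
\begin{align}
\SA(\mZ)&=\mZ+\sum_{i=1}^h\mW_i^{(O)}\mW_i^{(V)}\mZ\,\sigma_\alpha\!\left[(\mW_i^{(K)}\mZ)^\top(\mW_i^{(Q)}\mZ)\right],\\
\FF(\mZ)_{:,k}&=\mZ_{:,k}+\mW^{(2)}\big(\mW^{(1)}\mZ_{:,k}+\bm b^{(1)}\big)_++\bm b^{(2)},
\end{align}
where $\mW_i^{(V)},\mW_i^{(K)},\mW_i^{(Q)},(\mW_i^{(O)})^\top\in\R^{s\times w}$ and $\mW^{(1)},(\mW^{(2)})^\top\in\R^{q\times w}$.
An \emph{architecture} specifies the depth $L\ge1$, width $w\ge d$, number of heads $h$, head size $s$ and hidden dimension $q$.
Its networks pad each token with zeros to dimension $w$ and apply
\[
\FF_L\circ\SA_L\circ\cdots\circ\FF_1\circ\SA_1\circ\FF_0 .
\]
Weights are arbitrary reals. There are no positional encodings or normalization layers, so the networks are permutation equivariant.

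\section{When One Attention Layer is a Contextual Mapping}
\subsection{Problem setting}
A \emph{dataset} is a finite family $\mX^{(1)},\dots,\mX^{(N)}\in\R^{d\times n}$ with nonzero tokens, and $\mathcal V$ is the set of its tokens.
Every dataset is tokenwise separated in the sense of \citet{ks}, for suitable constants.

\begin{dfn}[Contextual Mapping]
A map $f$ is a contextual mapping for a dataset if $f(\mX^{(i)})_{:,k}\ne f(\mX^{(j)})_{:,l}$ whenever $\mX^{(i)}_{:,k}\neq\mX^{(j)}_{:,l}$ or $[\mX^{(i)}]\neq[\mX^{(j)}]$.
\end{dfn}

When no sequence repeats a token, this says that $f$ is an $(r,\delta)$-contextual mapping of \citet{ks} for some $r,\delta>0$.
Our upper bounds allow repeated tokens, and our lower bounds do not use them.

\subsection{Background}
The softmax construction has the same size for every dataset; only its weights change.
Some restriction of this kind is needed for the question to be meaningful, since a feed-forward layer that grows with $N$, followed by plain averaging, is already a contextual mapping (Remark~\ref{rem:size}).

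\begin{dfn}
An architecture is \emph{contextual} if, for every dataset in $\R^{d\times n}$, one of its networks is a contextual mapping.
Let $L_\alpha(n)$ be the least depth of a contextual architecture.
Let $h_\alpha(n,N)$ be the least $h$ such that every dataset of $N$ sequences has a contextual mapping consisting of one layer $\SA$ with $w=d$ and $h$ heads of any size.
\end{dfn}

A contextual architecture may depend arbitrarily on $n$ and $d$. Our bounds hold for every $d$, so we omit it from the notation. We ask:

\medskip
\textbf{How do the numbers of heads and layers required for a contextual mapping depend on $\alpha$?}
\medskip

The answer for depth is the following combination of Theorems~\ref{thm:heads}--\ref{thm:two}.

\begin{thm}\label{thm:main}
Let $1\le\alpha<\infty$.
\begin{enumerate}
\item If $\alpha\notin\{1+1/m: m\in\N\}$, then $L_\alpha(n)=1$.
\item If $\alpha=1+1/m$ with an integer $m\ge2$, then $L_\alpha(n)=1$ for $n\le m+3$ and $L_\alpha(n)=2$ for $n\ge m+4$.
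\item If $\alpha=2$, then $\lfloor n/6\rfloor\le L_\alpha(n)\le\lceil n/2\rceil$.
\end{enumerate}
\end{thm}

\subsection{Self-attention with an integer exponent}
We begin with the negative result. Its proof is in Appendix~\ref{app:heads}.

\begin{thm}\label{thm:heads}
Let $\gamma=m\in\N$, $n\ge m+4$ and $\kappa=\lfloor (n-2)/(m+2)\rfloor$. Then
\begin{equation}\label{eq:heads}
(n-m-3)\left\lfloor\frac{\kappa N}{\kappa+1}\right\rfloor\le h_\alpha(n,N)\le n(N-1).
\end{equation}
Moreover, no architecture of depth $1$ is contextual.
\end{thm}

Since $\lfloor\kappa N/(\kappa+1)\rfloor\ge\kappa(N-1)/(\kappa+1)$, the ratio of the two bounds tends to $1$ as $n\to\infty$ with $m$ fixed, uniformly in $N$.
In the worst case, almost every token of the dataset needs a head of its own.

\begin{proof}[Proof Overview]
On the support, the attention weight is a polynomial of degree $m$ in the token.
A head therefore sees a cluster of tokens only through its first $m+1$ power sums, unless the boundary of the support passes through the cluster.
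For example, sparsemax confuses $\{1,5,6\}$ with $\{2,3,7\}$, and $1.5$-entmax confuses $\{1,5,8,12\}$ with $\{2,3,10,11\}$.
If there is a distant token on each side, the boundary meets the cluster only in a narrow range of temperatures.
We make these ranges disjoint for different clusters and query tokens.
\end{proof}

\subsection{Self-attention with any other exponent}
\begin{thm}\label{thm:one}
Suppose that $\alpha=1$, or $\gamma\notin\N$, or $\gamma=m\in\N$ and $n\le m+2$.
Then every dataset has a contextual mapping consisting of one attention layer with one head of size $1$.
If $\gamma=m\in\N$ and $n=m+3$, three such heads suffice.
\end{thm}

The proof, in Appendix~\ref{app:one}, uses the following version of the Boltzmann operator of \citet{ks}:
\begin{equation}
B_\va(t)=\va^\top\sigma_\alpha[t\va],\qquad \va\in\R^n,\ t\in\R.
\end{equation}
They work at large $|t|$, where for $\alpha>1$ this operator is exactly a maximum or a minimum.
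We work near $t=0$, where the support is full.

\begin{lem}\label{lem:moment}
Let $c_0$ satisfy $\psi(c_0)=1/n$. The function $(\va,t)\mapsto B_\va(t)$ is analytic near every point with $t=0$.
If $r\ge0$ and $p_i(\va)=p_i(\va')$ for all $i\le r$, then
\[
B_\va(t)-B_{\va'}(t)=\frac{\psi^{(r)}(c_0)}{r!}\big(p_{r+1}(\va)-p_{r+1}(\va')\big)\,t^r+O(t^{r+1}).
\]
\end{lem}

For $\alpha>1$ we have $\psi^{(r)}(c_0)=\gamma(\gamma-1)\cdots(\gamma-r+1)\,c_0^{\gamma-r}$. This vanishes exactly when $\gamma$ is an integer smaller than $r$.

\begin{rem}[Nearby exponents]
The exceptional values also affect their neighbors.
Fix the dataset of Theorem~\ref{thm:heads}, use fewer heads than its lower bound, and require $\|\mW_i^{(O)}\mW_i^{(V)}\|\le1$.
The function $B_\va(t)$ is continuous in $(\gamma,t)$, and it does not depend on $\gamma$ once $|t|$ times the least gap in $\va$ is at least $1$.
Hence it converges uniformly in $t$ as $\gamma\to m$, and the best achievable separation $\delta$ tends to $0$.
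\end{rem}

\section{Contextual Mapping with Several Layers}
\subsection{Sparsemax needs linear depth}
\begin{thm}\label{thm:sparse}
Let $\alpha=2$.
\begin{enumerate}
\item For every architecture with $P$ parameters and depth $L<\lfloor n/6\rfloor$, there is a dataset for which none of its networks is a contextual mapping. It has at most $Cn^2P(n+\log P)$ sequences, where $C$ is an absolute constant.
\item The architecture with $L=\lceil n/2\rceil$, $w=d+5$, $h=q=4$ and $s=1$ is contextual.
\end{enumerate}
\end{thm}

The full proof is in Appendix~\ref{app:sparse}.

\begin{proof}[Proof Overview]
Suppose that the states of the tokens in a cluster are an affine function of their input values.
A sparsemax head that does not split the cluster sees only its size, mean and variance.
The output of the head is also piecewise affine in the query, so the states stay affine on most smaller clusters.
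The network can use the mean and variance to aim its next layer at the cluster, but they do not reveal where a much smaller cluster lies inside it.
We nest $2L+1$ clusters, each surrounded by three tokens that keep the mean and variance of the enclosing cluster fixed.
For any weights and most choices of the nest, one layer penetrates at most two levels.
\end{proof}

\begin{rem}[Parameter efficiency]\label{rem:size}
For fixed $n$, part 1 says that $\Omega(N/\log N)$ parameters are necessary below depth $\lfloor n/6\rfloor$.
For fixed $d$ this is optimal up to the logarithm.
Choose $\vu$ so that $\vx\mapsto\vu^\top\vx$ is injective on $\mathcal V$.
Two different contexts have different averages of $(\vu^\top\vx-\theta)_+$ for some $\theta$.
Adding such thresholds one at a time, we separate all contexts with at most $N-1$ of them.
A generic linear combination of these neurons, averaged by a head with zero scores, gives a contextual mapping of depth $1$ with $O(dN)$ parameters.
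\end{rem}

\subsection{Two layers suffice for the other integer exponents}
\begin{thm}\label{thm:two}
Let $\gamma=m\ge2$ be an integer.
Then every dataset has a contextual mapping $\SA_2\circ\SA_1$ in which $w=d$ and each layer has one head of size $1$.
\end{thm}

The proof is in Appendix~\ref{app:two}.
Near $t=0$, the function $B_\va$ depends on only $m+1$ power sums.
However, for $m\ge2$ and nonconstant $\va$ it is not a polynomial in $t$.
The first layer therefore applies a non-polynomial analytic function to each token, and the second layer reads the mean and variance of the results.
For sparsemax, $B_\va$ is affine near $0$, and this mechanism is absent.

\section{Application to Memorization}
A labeling of a dataset is \emph{consistent} if the label in $\R^d$ of each token depends only on that token and its context.

\begin{cor}[Memorization capacity of one-layer entmax Transformers]
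The least number of heads with which Transformers $\FF\circ\SA$ of width $d$ and unrestricted hidden dimension can memorize every consistently labeled dataset of $N$ sequences is $h_\alpha(n,N)$.
It is $1$ if $\alpha\notin\{1+1/m:m\in\N\}$, and $(1-o(1))\,n(N-1)$ as $n\to\infty$ otherwise.
\end{cor}

\begin{proof}
If different pairs of a token and a context have different labels, memorization forces $\SA$ to be a contextual mapping.
Conversely, given a contextual mapping, project its finitely many output tokens injectively to a line and interpolate with ReLU neurons.
Now apply Theorems~\ref{thm:heads} and~\ref{thm:one}.
\end{proof}

\section{Conclusions}
The one-layer theorem of \citet{ks} extends to all of the entmax family except a sequence of exponents that accumulates at softmax.
A second layer repairs all these exceptions but sparsemax, which requires linear depth.
We have determined that depth only up to an asymptotic factor of three, and our positive results do not estimate the separation $\delta$.
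Like the hardmax counterexample of \citet{ks}, our lower bounds use structured, collinear datasets.
The depth lower bounds also rely on piecewise linear feed-forward layers and on the absence of normalization and positional encodings.

\appendix
\section{Proof of Main Results}
For the upper bounds, fix a unit vector $\vu$ such that $\vx\mapsto\vu^\top\vx$ is injective on $\mathcal V\cup\{\bm0\}$, and represent a sequence $\mX$ by $\va=\mX^\top\vu$. All entries of $\va$ are nonzero.
The \emph{scalar head} $(\beta,\eta)$ has $\mW^{(K)}=\mW^{(V)}=\vu^\top$, $\mW^{(Q)}=\beta\vu^\top$ and $\mW^{(O)}=\eta\vu$. It acts by
\begin{equation}\label{eq:scalar}
a_k\longmapsto a_k+\eta B_\va(\beta a_k).
\end{equation}
For the lower bounds, we identify a real number $x$ with the token $(x,0,\dots,0)^\top$. By permutation equivariance, we may specify a sequence by a set of $n$ reals.

\subsection{Proof of Theorem~\ref{thm:heads}}\label{app:heads}
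Call two disjoint sets $A,A'$ of $m+2$ reals \emph{twins} if every polynomial of degree at most $m+1$ has the same sum over both.
Let $T$ be the Chebyshev polynomial of degree $m+2$. Each of $T\pm\frac12$ has $m+2$ simple real roots, and the two root sets are twins by Newton's identities.
After an affine change of variable, every interval of positive length contains twins.

Consider two sequences $S\cup A$ and $S\cup A'$, where $A,A'$ are twins in a closed interval $J$ disjoint from $S$.
Fix a head and a query token in $S$. Suppose that the score and the value of each token $a$ are affine in $a$, and let $t$ be the slope of the score.
If $t\ne0$, the weights in $S\cup A$ are $(t(a-\theta))_+^m$, where the \emph{threshold} $\theta$ satisfies
\begin{equation}\label{eq:threshold}
\sum_{a\in S\cup A}\big(\operatorname{sgn}(t)(a-\theta)\big)_+^m=|t|^{-m}.
\end{equation}
We claim that
\begin{equation}\label{eq:blind}
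\text{if the head has different outputs on the two sequences, then $t\neq0$ and $\theta\in J$.}
\end{equation}
For $t=0$ the weights are uniform and the means agree.
For $\theta\notin J$, the function $(t(a-\theta))_+^m$ is a polynomial of degree at most $m$ on $J$, so the same $\theta$ normalizes both sequences.
Weight times value has degree at most $m+1$ on $J$, so the outputs agree.

\paragraph{Lower bound in (\ref{eq:heads}).}
Choose disjoint closed intervals $J_1,\dots,J_\kappa\subset(1,2)$ and twins $A_i,A_i'\subset J_i$.
Extend $\bigcup_iA_i$ to a set $U\subset[1,2]$ of size $n-2$ by adding points outside these intervals.
Divide the $N$ sequences into $\lceil N/(\kappa+1)\rceil$ nonempty groups of size at most $\kappa+1$.
Group $g$ contains the \emph{base} sequence $U\cup\{-D_g,D_g\}$, where $D_g=3^gD$ and $D$ is large.
Each of its other members is obtained from the base by replacing $A_i$ with $A_i'$, for a different $i$.
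In total there are $\lfloor\kappa N/(\kappa+1)\rfloor$ such variants $(g,i)$.

For each variant and each of the $n-m-3$ queries $x\in(U\setminus A_i)\cup\{D_g\}$, some head must distinguish the variant from its base.
We show that one head serves at most one triple $(g,i,x)$.
On our tokens, a head of any size has scores $\beta xa$ for some $\beta\in\R$ and values linear in $a$. Thus $t=\beta x$.
By (\ref{eq:blind}), a head serving $(g,i,x)$ puts the threshold of base $g$ at query $x$ in $J_i$. In particular, $(g,x)$ determines $i$.

By (\ref{eq:threshold}), $1/|t|$ is the $\ell^m$ norm of a vector with one entry in $[D_g-2,D_g+2]$, with $n-2$ entries in $[0,1]$, and with one zero. Hence
\[
1/|\beta|\in[x(D_g-n),\,x(D_g+n)].
\]
For $x\in U$ these intervals have distinct centers $3^gxD$ and radii at most $2n$. For $x=D_g$ they have centers $9^gD^2$ and radii $3^gnD$.
For large $D$ they are pairwise disjoint, so $\beta$ determines $(g,x)$.

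\paragraph{Upper bound in (\ref{eq:heads}).}
Suppose that a token occurs in $N_x$ different contexts and has projection $x\neq0$.
By Lemma~\ref{lem:integer}, any two of these contexts have different values of $B_\va(\beta x)$ for some $\beta$.
Add such a scalar head as long as two of the contexts agree under all heads chosen so far.
Each addition refines a partition of $N_x$ objects, so at most $N_x-1$ heads are added.
Summing over tokens gives at most $n(N-1)$ heads, because only occurrences outside the first sequence need to be counted.
For each pair of outputs that must differ, the difference is now a nonzero affine function of the output weights $\eta$. A generic choice makes all the differences nonzero.

\paragraph{Architectures of depth one.}
Let the architecture have $h$ heads and hidden dimension $q$.
Choose a set $S\subset[0,1]$ of size $n-m-2$ containing $0$ and $1$, and distinct points $\mu_1,\dots,\mu_{h+1}\in(0,1)\setminus S$.
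For a small $\rho>0$, take twins $A_i,A_i'\subset[\mu_i-\rho,\mu_i+\rho]$.
The dataset consists of all $S\cup A_i$ and $S\cup A'_i$, translated by $2j$ for each $j\in[q+1]$.

On the line, $\FF_0$ has at most $q$ breakpoints, so it is affine on some $[2j,2j+1]$.
Translate this interval to $[0,1]$ and use the query $0$. Each head has affine scores and values, with a slope $t$ that does not depend on $i$.
If the head distinguishes the $i$-th pair, then (\ref{eq:threshold}) and (\ref{eq:blind}) give
\[
|t|^{-m}=\sum_{a\in S}\big(\operatorname{sgn}(t)(a-\mu_i)\big)_+^m+O(\rho),
\]
with a constant depending only on $n$ and $m$.
For either sign of $t$, the sum is strictly monotone in $\mu_i$, because $0,1\in S$.
So $\rho$ can be fixed, independently of the weights, such that each head distinguishes at most one pair.
Some pair is then distinguished by no head, and its two outputs at the query agree. \qed

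\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}
Different tokens remain different under (\ref{eq:scalar}) when $\eta$ is small.
Suppose that $[\va]\ne[\va']$ and that both contain $x$.
Removing one copy of $x$ leaves different multisets $A,A'$ of size $n-1$.
By Newton's identities, the least $r$ with $p_{r+1}(\va)\ne p_{r+1}(\va')$ satisfies $r\le n-2$.
Under any of the first three hypotheses, $\psi^{(r)}(c_0)\ne0$.
Lemma~\ref{lem:moment} gives $B_\va(\beta x)\ne B_{\va'}(\beta x)$ for all small $\beta\ne0$.
There are finitely many pairs, so all sufficiently small nonzero $\beta,\eta$ work.

Now let $\gamma=m$ and $n=m+3$. The same head handles all pairs with $r\le m$.
If $r=m+1$, the monic polynomials with roots $A$ and $A'$ differ by a nonzero constant, so $A$ and $A'$ are disjoint.
Then $\max\va=\max\va'$ forces this maximum to be $x$, and likewise for the minimum.
These cannot both happen, as $[\va]\neq[\va']$.
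Add two scalar heads with parameters $\pm\beta'$.
The support contains no score that is $1$ or more below the largest, so for large $\beta'$ they return $\max\va$ and $\min\va$, in an order determined by the sign of $x$.
Generic output weights complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}
We write the sparsemax weights as $(z_j-\tau)_+$. Since $\sum_i(z_i-\tau)_+$ is strictly decreasing in $\tau$ wherever it is positive,
\begin{equation}\label{eq:support}
j\text{ is in the support}\iff\sum_i(z_i-z_j)_+<1.
\end{equation}
A head \emph{splits} a set of tokens at a query if its support contains some but not all of them.
We prove part 1 first. Its hypothesis is $n\ge6L+6$.

\paragraph{A tree of sequences.}
Call a finite set of reals \emph{standard} if its sum is $0$ and its sum of squares is $1$. A standard set lies in $[-1,1]$.
For $3\le k\le n$, $b\in[\frac34,\frac45]$ and small $\mu,\rho\ge0$, let
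\[
a_\pm=-\frac{b+k\mu}{2}\pm\sqrt{\frac{1-b^2-k\mu^2-\rho^2}{2}-\frac{(b+k\mu)^2}{4}}.
\]
At $\mu=\rho=0$ the radicand is $\frac12-\frac34b^2\in(0,b^2/4)$.
So there is $\mu_0=\mu_0(n)\in(0,1]$ such that
\[
a_-<a_+<\mu-\rho<\mu+\rho<b\qquad\text{for all }\mu,\rho\in(0,\mu_0].
\]
We have $a_-+a_+=-b-k\mu$ and $a_-^2+a_+^2=1-b^2-k\mu^2-\rho^2$. Therefore
\begin{equation}\label{eq:nest}
Y\text{ is standard of size }k\ \Longrightarrow\ \{a_-,a_+,b\}\cup(\mu+\rho Y)\text{ is standard of size }k+3.
\end{equation}
Set
\[
\Gamma=13nh+2^nh(q+1),\qquad M=2(2L+1)\Gamma,\qquad\rho=\frac{\mu_0}{300nM}.
\]
Let $\mu$ range over $\{\mu_0j/M:j\in[M]\}$ and $b$ over $\{\frac34+\frac j{20M}:j\in[M]\}$.
The intervals $J_\mu=[\mu-\rho,\mu+\rho]$ are pairwise disjoint, and so are the intervals $K_b=[b-5n\rho,b+5n\rho]$.

A node at level $i$ is a pair $(O,\phi)$, where $O$ is a set of $3i$ \emph{outer} tokens and $\phi$ is an increasing affine map. Its \emph{interval} is $\phi([-1,1])$.
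The root has $O=\emptyset$ and $\phi(x)=x+2$.
A node at level $i\le2L$ has $M^2$ children, indexed by $(\mu,b)$ and given by
\[
O'=O\cup\phi(\{a_-,a_+,b\}),\qquad\phi'(x)=\phi(\mu+\rho x),
\]
where $a_\pm$ are computed with $k=n-3(i+1)$.
A \emph{completion} of a node is a sequence $O\cup\phi(Y)$ with $Y$ standard of size $n-3i$. We call the elements of $\phi(Y)$ its \emph{inner} tokens.
By (\ref{eq:nest}), a completion of a child is a completion of its parent. In particular, every completion consists of $n$ distinct numbers in $[1,3]$.

At a leaf, there are $n-3(2L+1)\ge3$ inner tokens, so we may fix two different completions.
These pairs form a dataset that depends only on the architecture.

\paragraph{Tame nodes.}
Now fix the weights. A node is \emph{$\ell$-tame} if there are vectors $\bm\xi_o$ for $o\in O$ and an affine map $\Phi$ such that, in every completion, the state after $\FF_\ell$ is $\bm\xi_o$ at each outer token $o$ and $\Phi(x)$ at each inner token $x$.
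Children of $\ell$-tame nodes are $\ell$-tame.
At an $L$-tame leaf, the two completions have equal outputs at their outer tokens, so the network is not a contextual mapping.

In the next two lemmas, $\nu$ is an $\ell$-tame node with $\ell<L$, and we use the coordinate in which its $\phi$ is the identity.
For a head of layer $\ell+1$ and a query $y\in O\cup[-1,1]$, write $z_o(y)$ for the score of $o\in O$ and
\[
z(x,y)=z_*(y)+t(y)x
\]
for the score of an inner token $x$.
These functions do not depend on the completion, and $z_o,z_*,t$ are affine on $[-1,1]$.

\begin{lem}[Unsplit clusters]\label{lem:collapse}
For each head of layer $\ell+1$ there is a function $\Psi$ on $O\cup[-1,1]$ with the following properties.
In any completion of $\nu$, if the head does not split the inner tokens at query $y$, then its output there is $\Psi(y)$.
Moreover, $[-1,1]$ can be partitioned into at most $2^n$ intervals on each of which $\Psi$ is affine.
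\end{lem}

\begin{proof}
Let $Y$ be the set of inner tokens. Its mean score is $z_*(y)$.
If $Y$ is not split, its total weight is therefore $|Y|(z_*(y)-\tau)_+$, and it lies in the support exactly when $z_*(y)>\tau$.
Hence $\tau$ is the unique solution $\tau(y)$ of
\begin{equation}\label{eq:collapsed}
\sum_{o\in O}(z_o(y)-\tau)_++|Y|\,(z_*(y)-\tau)_+=1.
\end{equation}
Write the values, including the output projection, as $\vv_o$ for outer tokens and $\vv+x\vv'$ for inner tokens.
As $Y$ is standard, the output is
\[
\Psi(y)=\sum_{o\in O}(z_o(y)-\tau(y))_+\vv_o+\bm1_{z_*(y)>\tau(y)}\Big(|Y|\,(z_*(y)-\tau(y))\,\vv+t(y)\,\vv'\Big).
\]
This formula defines $\Psi$ for all $y$ and does not depend on the completion.
Once the set of positive terms in (\ref{eq:collapsed}) is specified, $\tau$ and $\Psi$ are affine in $y\in[-1,1]$.
The $y$ that produce this set are described by affine inequalities, so they form an interval.
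There are at most $2^{|O|+1}\le2^n$ such sets.
\end{proof}

Call a child of $\nu$ \emph{safe} if, in all its completions, no head of layer $\ell+1$ splits its inner tokens at a query that is an outer token of $\nu$ or an inner token of the child.
Nothing is required at the three new outer tokens.

\begin{lem}[Most children are safe]\label{lem:safe}
At most $13nhM$ children of $\nu$ are not safe.
\end{lem}

\begin{proof}
Fix a head. Suppose that it splits the $k$ inner tokens of a completion of the child $(\mu,b)$ at query $y$. Then $t=t(y)\ne0$.
Let $R(x)=\sum_j(z_j-z(x,y))_+$, where $z_j$ runs over all $n$ scores at this query.
By (\ref{eq:support}) and continuity, $R$ takes the value $1$ in $J_\mu$.
It is $n|t|$-Lipschitz, so $|R(x)-1|\le2n\rho|t|$ throughout $J_\mu$.

For $x\in J_\mu$, the inner tokens of the child contribute between $0$ and $2k\rho|t|$ to $R(x)$.
The tokens $a_-,a_+,b$ contribute $|t|(b-x)$ if $t>0$.
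If $t<0$ they contribute $|t|(b+k\mu+2x)$, which is within $k\rho|t|$ of $|t|(b+(k+2)x)$.
Define
\[
G(x,y)=\frac{1-\sum_{o\in O}(z_o(y)-z(x,y))_+}{|t(y)|}+\begin{cases}x&\text{if }t(y)>0,\\-(k+2)x&\text{if }t(y)<0.\end{cases}
\]
This function does not depend on the child or its completion. Adding the three errors, we obtain
\begin{equation}\label{eq:box}
G(x,y)\in K_b\qquad\text{for every }x\in J_\mu.
\end{equation}

If $y\in O$, take $x=\mu$. Then $y$ and $\mu$ determine $b$, so these queries account for at most $nM$ children.

If $y$ is an inner token of the child, take $x=y$. Then the graph of $y\mapsto G(y,y)$ meets the box $J_\mu\times K_b$.
Each $z_o(y)-z(y,y)$ has degree at most $2$, the function $t$ is affine, and $|O|<n$.
So the domain $\{y\in[-1,1]:t(y)\neq0\}$ is a union of at most $2n$ intervals on which $G(y,y)$ is a polynomial of degree at most $2$ divided by one of degree at most $1$.
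The numerator of its derivative has degree at most $2$, which gives at most $6n$ monotone pieces in all.
The boxes met by a monotone graph form a monotone chain in an $M\times M$ grid, so there are fewer than $2M$ of them.
These queries therefore account for at most $12nM$ children.
Summing over heads proves the lemma.
\end{proof}

\paragraph{At least half of the leaves are $L$-tame.}
On the line, $\FF_0$ has at most $q$ breakpoints. Hence all but $qM$ children of the root are $0$-tame.

Let $\nu$ be $\ell$-tame at level $2\ell+1$, with $\ell<L$, and let $\nu'$ be a safe child.
Apply Lemma~\ref{lem:collapse} to $\nu'$ and each head.
It follows that, in every completion of $\nu'$, the state of an inner token $y$ after $\FF_{\ell+1}$ is $\Phi'(y)$ for one fixed function $\Phi'$.
The heads divide the interval of $\nu'$ into at most $2^nh$ affine pieces, and the ReLU neurons divide each piece into at most $q+1$.
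Thus $\Phi'$ is affine on the intervals of all but $2^nh(q+1)M$ children of $\nu'$.

Since $\nu'$ is also $\ell$-tame, Lemma~\ref{lem:safe} applies to it.
So all but $\Gamma M$ of its children $\nu''$ are safe and have $\Phi'$ affine on their interval.
We check that such a $\nu''$ is $(\ell+1)$-tame.
\begin{itemize}
\item At an outer token of $\nu'$, no head splits the inner tokens of $\nu''$. By Lemma~\ref{lem:collapse} for $\nu''$, the new state does not depend on the completion.
\item The three remaining outer tokens of $\nu''$ are fixed numbers and are inner tokens of $\nu'$. Their new states are fixed values of $\Phi'$.
\item The new states of the inner tokens of $\nu''$ are given by $\Phi'$, which is affine there.
\end{itemize}
Now descend from the root uniformly at random.
Each of the $2L+1$ steps violates the conditions above with probability at most $\Gamma/M$.
By the choice of $M$, the leaf is $L$-tame with probability at least $1/2$.
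This already shows that no weights give a contextual mapping for the full dataset.

\paragraph{Reducing the dataset.}
Let $\Lambda=M^{2(2L+1)}$ be the number of leaves. As $h,q,w\le P$ and $2L+2\le n$, we have $\log\Lambda=O(n(n+\log P))$.
For weights $\vartheta\in\R^P$, let $E_\vartheta$ be the set of leaves whose two sequences have equal outputs at all outer tokens. We have shown that $|E_\vartheta|\ge\Lambda/2$.

We count the different sets $E_\vartheta$ layer by layer, as in \citet{bartlett}.
We use the following consequence of Warren's theorem \citep[Corollary~2.1]{gj}: $K\ge1$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables realize at most $(8e\Delta K)^P$ sign vectors in $\{-,0,+\}^K$.

Once all earlier supports and ReLU signs are fixed, the states are polynomials in $\vartheta$.
An attention layer raises their degree from $r$ to at most $3r+4$, and a feed-forward layer to at most $r+2$. All degrees are therefore at most $\Delta=5\cdot3^L$.
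By (\ref{eq:support}), a support is determined by the signs of $\sum_{i\in I}(z_i-z_j)-1$ for $I\subseteq[n]$ and $j\in[n]$.
Thus each of the $2L+1$ sublayers, and then the comparison of outputs, depends on the signs of at most $K=2\Lambda Pn^22^n$ polynomials.
The number $Z$ of different sets $E_\vartheta$ satisfies
\[
\log Z\le(2L+2)P\log(8e\Delta K)=O\big(n^2P(n+\log P)\big).
\]
By averaging, for any collection of these sets there is a leaf that belongs to at least half of them.
Choosing such leaves greedily, we meet every $E_\vartheta$ with at most $1+\log_2Z$ leaves.
Their pairs of sequences form the dataset of part 1.

\paragraph{Proof of part 2.}
As in \citet{kim}, we extract extreme tokens one after another.
The layer $\FF_0$ writes a constant $1$, $a=C_0+\vu^\top\vx$ and $\tilde a=C_0-\vu^\top\vx$ into three new coordinates, where $C_0$ makes $a,\tilde a>0$ on $\mathcal V$.

In each layer, one head has scores $Ta_j$ and values $a_j$.
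For large $T$, (\ref{eq:support}) shows that it returns $a_{\max}=\max_ja_j$, which we store in a fourth new coordinate.
A second head, with zero scores, returns the mean of the $a_j$.
The feed-forward layer applies
\[
a\mapsto a-\big(a-T(a_{\max}-a)\big)_+,\qquad a_{\max}\mapsto a_{\max}-(a_{\max})_+ .
\]
For large $T$ this sets the maximal entries to $0$, keeps the others, and clears the fourth coordinate.
The other two heads, two neurons and one coordinate do the same for $\tilde a$.

Over $L=\lceil n/2\rceil$ layers, the maxima list the $L$ largest and $L$ smallest distinct values, with zeros once the values are exhausted. So they list all values.
Differences of consecutive means give the multiplicities of the $L-1$ largest and $L-1$ smallest.
At most two multiplicities remain, and the length and the first mean determine them.
The $4L$ head outputs therefore determine the context.
Let each head also add a multiple of its output to the first coordinate, which no later layer reads.
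Generic multiples give a contextual mapping. \qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}
Use the scalar heads $(\beta_1,\eta_1)$ and $(\beta_2,\eta_2)$. The output at position $k$ is
\[
y_k+\eta_2B_\vy(\beta_2y_k),\qquad\text{where }y_j=a_j+\eta_1B_\va(\beta_1a_j).
\]
By Lemma~\ref{lem:moment}, all outputs are analytic in the four parameters on a ball around $0$.
Finitely many nonzero analytic functions have a common point where none vanishes.
So it suffices to show that two outputs that must differ are not identical as functions of the parameters.

Suppose that they are identical, and that they come from $\va$ and $\va'$.
Setting $\eta_1=\eta_2=0$ shows that they belong to the same token $x\ne0$. Hence $[\va]\ne[\va']$.
Setting only $\eta_2=0$ shows that $B_\va=B_{\va'}$ near $0$. Write this function as $\sum_rb_rt^r$.
By Lemma~\ref{lem:moment} with $r=0,1$, the vectors $\va$ and $\va'$ have the same mean and variance.
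As $[\va]\neq[\va']$, they are not constant, and Lemma~\ref{lem:integer} shows that infinitely many $b_r$ are nonzero.

For small $\beta_1,\eta_1$, the two first-layer outputs at $x$ are equal and nonzero.
Varying $\beta_2$ gives $B_\vy=B_{\vy'}$ near $0$, and therefore $p_1(\vy)=p_1(\vy')$ and $p_2(\vy)=p_2(\vy')$.
Let $\Delta_r=p_r(\va)-p_r(\va')$.
The coefficients of $\eta_1\beta_1^r$ in these two identities give
\[
b_r\Delta_r=0\qquad\text{and}\qquad b_r\Delta_{r+1}=0.
\]
So $\Delta_r=\Delta_{r+1}=0$ for infinitely many $r$.

Let $e(\xi)$ be the multiplicity of $\xi$ in $\va$ minus that in $\va'$, and let $\lambda>0$ be the largest $|\xi|$ with $e(\xi)\ne0$. Then
\[
\Delta_r/\lambda^r=e(\lambda)+(-1)^re(-\lambda)+o(1)\qquad(r\to\infty).
\]
Two consecutive zeros at a large $r$ force $e(\lambda)=e(-\lambda)=0$, a contradiction. \qed

\section{Technical Lemmas}
Let $c_\va(t)$ be the normalizing constant of $\sigma_\alpha[t\va]$. It is continuous in $t$, and $c_\va(0)=c_0$.

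\subsection{Proof of Lemma~\ref{lem:moment}}
The function $\psi$ is analytic near $c_0$, and $\psi'(c_0)>0$.
For $(c,t)$ near $(c_0,0)$, the normalization equation reads
\[
\sum_{i\ge0}\frac{\psi^{(i)}(c)}{i!}\,p_i(\va)\,t^i=1,
\]
and the $c$-derivative of its left side is bounded away from $0$.
By the implicit function theorem, $c_\va(t)$ is jointly analytic in $(\va,t)$, and so is
\[
B_\va(t)=\sum_{i\ge0}\frac{\psi^{(i)}(c_\va(t))}{i!}\,p_{i+1}(\va)\,t^i .
\]
The normalization equations for $\va$ and $\va'$ differ by $O(t^{r+1})$, so $c_\va(t)-c_{\va'}(t)=O(t^{r+1})$.
We may therefore replace $c_{\va'}$ by $c_\va$ in $B_{\va'}$, at a cost of $O(t^{r+1})$.
In the difference $B_\va-B_{\va'}$, the terms with $i<r$ then cancel, and the term with $i=r$ gives the stated formula. \qed

\subsection{The Boltzmann operator with an integer exponent}
\begin{lem}\label{lem:integer}
Let $\gamma=m\in\N$ and $\va\in\R^n$.
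\begin{enumerate}
\item The function $B_\va$ on $[0,\infty)$ determines $[\va]$.
\item If $m\ge2$ and $\va$ is not constant, then $B_\va$ does not agree with a polynomial near $0$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $B=B_\va$, $c=c_\va$ and $F(\theta)=\sum_j(a_j-\theta)_+^m$.
The function $F$ is a decreasing bijection from $(-\infty,\max\va)$ to $(0,\infty)$, and
\begin{equation}\label{eq:spline}
F(-c(t)/t)=t^{-m}\qquad(t>0).
\end{equation}
So $-c(t)/t$ is monotone, and the support changes at only finitely many $t>0$.
Away from these points, and also near $0$, the functions $c$ and $B$ are analytic.
Let $\omega_j=c+ta_j$. Summing over the support, we have $\sum_j\omega_j^m=1$ and $\sum_ja_j\omega_j^m=B$, hence $\sum_j\omega_j^{m+1}=c+tB$.
Differentiating the last identity gives $(m+1)(c'+B)=c'+B+tB'$, that is,
\begin{equation}\label{eq:ode}
mc'=tB'-mB.
\end{equation}

Since $c$ is continuous and $c(0)=n^{-1/m}$, equation (\ref{eq:ode}) shows that $B$ determines $c$.
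By (\ref{eq:spline}), it determines $F$.
Away from the entries of $\va$, we have $F^{(m)}(\theta)=(-1)^mm!\,|\{j:a_j>\theta\}|$. This proves part 1.

If $B$ is a polynomial near $0$, then so is $c$ by (\ref{eq:ode}), and $\sum_j(c(t)+ta_j)^m=1$ is an identity of polynomials.
If $c$ had degree at least $2$, the leading terms could not cancel. Hence $c(t)=c_0+c_1t$.
For $m\ge2$, the coefficient of $t^2$ in the identity is $\binom m2c_0^{m-2}\sum_j(c_1+a_j)^2=0$.
Thus $\va$ is constant, which proves part 2.
\end{proof}

\end{document}
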